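\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal Edge Coloring of Simple Bipartite Graphs\\
in Constant Deterministic Rounds on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the congested clique, any two of $n$ nodes can exchange $\BO(\log n)$ bits per round. We show that the edges of every simple bipartite graph of maximum degree $\Delta$ on these nodes can be colored with $\Delta$ colors, deterministically and in a constant number of rounds. This is the optimum guaranteed by K\H{o}nig's line coloring theorem. The best previous constant-round bound we know of is $\Delta+\tilde{\BO}(\Delta^{3/4})$ colors, obtained with randomization. Our result also gives constant-round algorithms for perfect matchings in simple regular bipartite graphs and for $2$-factorizations of simple regular graphs of even degree. Local computations take polynomial time given a non-explicit table of polynomial size that depends only on $n$.
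\end{abstract}

\section{Introduction \& Related Work}\label{sec:intro}

In a fully connected network, all information is one hop away, and the difficulty lies in agreeing on how to use the links. Lenzen~\cite{lenzen13} proved that for routing and sorting this coordination costs only a constant number of rounds, even without randomization. The combinatorial basis of his algorithm is K\H{o}nig's line coloring theorem: the edges of a bipartite multigraph of maximum degree $\Delta$ can be partitioned into $\Delta$ matchings. If all nodes know the demands, they can compute the same coloring of the demand graph and use the color of a message as its relay~\cite{dolev12}. When the demands are not known, Lenzen avoids coloring the full graph. He applies the theorem only to graphs whose descriptions are short enough to be sent to all nodes concerned.

This leaves open whether the coloring itself can be found in a constant number of rounds when the graph is spread over the network. The task allows no slack. In a regular graph every color class must be a perfect matching, so we ask for $\Delta$ exact solutions to a global problem that together use each edge exactly once. In a constant number of rounds, a node can receive only an $\BO(1/\Delta)$ fraction of the edges.

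The classical method halves the degree along Euler tours and recurses~\cite{gabow76}. It underlies the near-linear sequential algorithm of Cole, Ost, and Schirra~\cite{cole01} and the polylogarithmic parallel algorithm of Lev, Pippenger, and Valiant~\cite{lev81}. On the congested clique, Forster and de Vos~\cite{forster23} compute Eulerian orientations deterministically in $\BO(\log n\log^* n)$ rounds. This gives an optimal coloring in $\BO(\log\Delta\log n\log^* n)$ rounds when $\Delta$ is a power of two. Even with constant-round halving, there would remain $\log\Delta$ levels, each depending on the one before.

Constant-round algorithms are known if more colors may be used, and these work for general graphs. In the closely related massively parallel model, Harvey, Liaw, and Liu~\cite{harvey18} use $(1+o(1))\Delta$ colors with superlinear memory per machine. Behnezhad et al.~\cite{behnezhad19} use $\Delta+\tilde{\BO}(\Delta^{3/4})$ colors with linear memory. Both algorithms are randomized. They color random pieces of the graph independently and pay for the fluctuation of the degrees with extra colors, in the tradition of Karloff and Shmoys~\cite{karloff87}. Recent parallel algorithms reach Vizing's bound of $\Delta+1$ colors in polylogarithmic depth~\cite{vizingspan,vizingrnc}.

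Among other graph problems, minimum spanning trees~\cite{nowicki21} and $(\Delta+1)$-vertex colorings~\cite{czumaj20} can be computed in a constant number of deterministic rounds, and maximal matchings in $\BO(\log\log\Delta)$ randomized rounds~\cite{bhh19}. We are not aware of a previous constant-round algorithm, randomized or not, that finds even one perfect matching in every simple regular bipartite graph.

\subsection*{Contribution}

We solve the following problems deterministically with messages of $\BO(\log n)$ bits. The number of rounds is bounded by an absolute constant, for all $n$ and all degrees.
\begin{description}
\item[Edge Coloring:] Color the edges of a simple bipartite graph of maximum degree $\Delta$ with $\Delta$ colors. (Theorem~\ref{thm:main})
\item[Factorization:] Decompose a simple regular bipartite graph into perfect matchings. For a simple regular graph of even degree, find an Eulerian orientation and a decomposition into $2$-factors. (Corollary~\ref{cor:factors})
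\end{description}
The algorithms consult a table of polynomial size that depends only on $n$. Each node can construct it by exhaustive search, which costs no rounds, and all other local computations are polynomial (Section~\ref{sec:local}). The constants are very large. We use that the graph is simple, so the result does not cover the general demand multigraphs of~\cite{lenzen13}.

We carry out all $\log\Delta$ levels of halving, but remove the need to communicate between most of them. This takes three ideas.

First, any node that finds a cycle among the edges it holds can halve that cycle on its own. The edges left over can be absorbed by a few reserved edges that lead to a small set of vertices. For a graph of degree $d$, this performs $\Omega(\log d)$ levels exactly in $\BO(1)$ rounds (Section~\ref{sec:split}). By itself, it would lead to $\BO(\log\log\Delta)$ rounds.

Second, the initial levels can be steered so that the resulting graphs, while exactly regular, almost fall apart into small blocks (Section~\ref{sec:steer}).

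Third, once a block fits on one node, that node can run through all remaining levels without knowing what happens to the edges that leave the block. At each level it sets aside a forest to correct parities. We choose these forests so that their sizes along any path of the recursion tree add up to $\BO(n)$. One node per color can then collect the forests on its path and make up for all postponed decisions at once (Section~\ref{sec:blocks}). As in~\cite{lenzen13}, different nodes act consistently because they apply the same deterministic rule to the same data.

\section{Model}\label{sec:model}

There are $n$ nodes with identifiers $1,\ldots,n$. In a synchronous round, each node performs an arbitrary finite computation and sends a possibly different message of $\BO(\log n)$ bits, called a \emph{word}, to each other node. The input is a graph on the set of nodes, and each node knows its incident edges. We use the following result.

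\begin{theorem}[Lenzen~\cite{lenzen13}]\label{thm:lenzen}
If each node is the source and the destination of $\BO(n)$ words, all words can be delivered deterministically in $\BO(1)$ rounds.
\end{theorem}

Our algorithms work with graphs on a set $V$ of $N$ \emph{vertices}, where $n\le N\le 4n$. The work is done by virtual \emph{machines}, each of which keeps, sends, and receives $\BO(N)$ words per round. A $d$-regular graph is handled by a \emph{team} of $\Theta(d)$ machines. Graphs that are handled at the same time will be edge-disjoint spanning subgraphs of one simple graph. Hence there are $\BO(n)$ machines in total, and by Theorem~\ref{thm:lenzen} the nodes simulate a round of the machines in $\BO(1)$ rounds.

A team can sort its data in $\BO(1)$ deterministic rounds~\cite{goodrich99}, and it can compute prefix sums. It can also broadcast a vector of $\BO(N)$ words, or add up one such vector per machine, by making each machine responsible for an equal share of the coordinates. We use these operations without further comment to count, number, and regroup edges.

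We identify a set of edges with the spanning subgraph it forms, and call it \emph{even} if all its degrees are even. An even bipartite graph can be \emph{halved}: decompose it into cycles and assign the edges of each cycle alternately to two parts. Every vertex then has the same degree in both parts. Logarithms are to base $2$, except for $\ln$.

\section{Splitting}\label{sec:splitting}

Throughout this section, $H$ is a simple $d$-regular graph on $V$, and $d$ exceeds a sufficiently large absolute constant $d_0$. We write
\[
q:=d^{1/100}\qquad\text{and}\qquad R:=\lceil d^{1/3}\rceil .
\]
Whenever a graph is bipartite, we assume until Section~\ref{sec:degree} that its sides $X$ and $Y$ are known.

\begin{problem}[Splitting Task]\label{prob:split}
Let $H$ be bipartite, let $K=2^k\le q$ divide $d$, and let $M$ be a set of \emph{marked} edges. Partition $H$ into $K$ spanning $(d/K)$-regular subgraphs, each of which has at most $|M|/K+\BO(Nd^{-1/5})$ marked edges.
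\end{problem}

It will be essential that the error term is much smaller than $N$.

\subsection{Basic Primitives}

The three lemmas of this subsection do not need $H$ to be bipartite. The first distributes edges so that each machine sees few vertices. Korhonen~\cite{korhonen16} used such a distribution to sparsify spanning tree instances.

\begin{lemma}\label{lem:chunks}
Let $1\le\rho\le d$. In $\BO(1)$ rounds, a set of at most $\rho N$ edges can be partitioned into \emph{chunks} of at most $N$ edges, one per machine, such that the numbers of vertices touched by the chunks add up to $\BO(N\sqrt\rho)$.
\end{lemma}
\begin{proof}
Cut $V$ into $\lceil\sqrt\rho\rceil$ intervals of almost equal size. Group the edges by the pair of intervals containing their endpoints, and cut each group into as few chunks as possible. There are at most $\lceil\sqrt\rho\rceil^2+\rho=\BO(\rho)$ chunks, and each touches $\BO(N/\sqrt\rho)$ vertices.
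\end{proof}

The second lemma removes randomness. It combines sampling in the style of Newman~\cite{newman91} with the distributed method of conditional expectations~\cite{censor17}. Non-explicit generators are used similarly in~\cite{czumaj21}.

\begin{lemma}\label{lem:seed}
Let $\omega$ be a random assignment of one word to each vertex, with a distribution depending only on $N$ and $d$. Suppose that machine $i$ has cost $f(s_i,\omega)\in\{0,\ldots,N^3\}$, where $s_i$ is its data and $f$ is a fixed computable function. In $\BO(1)$ rounds, the team can deterministically agree on an outcome $\omega^*$ with
\[
\sum_i f(s_i,\omega^*)\le 1+\sum_i\E[f(s_i,\omega)].
\]
\end{lemma}
\begin{proof}
Draw a list of $N^{12}$ independent outcomes. For fixed $s$, by Hoeffding's inequality, the average of $f(s,\cdot)$ over the list exceeds its expectation by more than $N^{-2}$ with probability at most $e^{-2N^2}$. There are only $2^{\BO(N\log N)}$ possible values of $s$, so some list is good for all of them. This property does not depend on the input, and all machines use the same good list. Since there are $\BO(N)\le N^2$ machines, the average total cost over the list satisfies the claimed bound.

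An index into the list has $12$ digits in base $N$. We fix them one by one. For each of the $N$ values of the next digit, each machine sums its cost over all entries that agree with this value and the digits already fixed. The team adds up these vectors and takes a value with the smallest sum. The average cost of the remaining entries never increases.
\end{proof}

The third lemma sets aside edges that will later absorb leftovers, in the spirit of the absorbing method~\cite{rodl06}.

\begin{lemma}\label{lem:hubs}
In $\BO(1)$ rounds, the team finds a set $U$ of $\BO(N/R^2)$ vertices such that every vertex outside $U$ has at least $R$ neighbors in $U$.
\end{lemma}
\begin{proof}
Sample each vertex independently with probability $2R/d$. Let $U$ consist of the sampled vertices and those with fewer than $R$ sampled neighbors. As $H$ is simple, Chernoff's bound gives $\E|U|\le N(2R/d+e^{-R/4})=\BO(N/R^2)$. Give each machine the adjacency lists of at most $\lceil N/d\rceil$ vertices, let its cost be the number of these vertices in $U$, and apply Lemma~\ref{lem:seed}.
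\end{proof}

We call the vertices of $U$ \emph{hubs}. Each vertex outside $U$ selects $R$ of its edges to hubs as its \emph{spokes}. All edges that are not spokes are \emph{ordinary}.

\subsection{Solving the Splitting Task}\label{sec:split}

Let $H$ and $K=2^k$ be as in Problem~\ref{prob:split}. Each edge carries a \emph{label}, a binary string of length at most $k$ that is initially empty. An edge is \emph{closed} if its label has length $k$, and \emph{open} otherwise.

Labels change only by moves. A \emph{move at $a$}, where $|a|<k$, takes two disjoint sets $C_0,C_1$ of edges with label $a$ that have equal degrees at every vertex. It gives them the labels $a0$ and $a1$, respectively. Its \emph{bias} is $\bigl||C_0\cap M|-|C_1\cap M|\bigr|$. Machines that hold disjoint sets of edges can make moves independently of each other.

\begin{lemma}\label{lem:parity}
Consider the labels after any sequence of moves. If $|a|<k$ and no edge at $v$ is labeled by a proper prefix of $a$, then an even number of edges at $v$ have label $a$. If all edges are closed, each label of length $k$ is carried by a $(d/K)$-regular subgraph.
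\end{lemma}
\begin{proof}
Let $t_a$ be the number of edges at $v$ whose label starts with $a$. Moves preserve the equations $t_{a0}=t_{a1}$. Thus, if no edge at $v$ is labeled by a proper prefix of $a$, then $t_a=d/2^{|a|}$. This proves the second claim. For the first, the number in question is $d/2^{|a|}-2t_{a0}$, which is even.
\end{proof}

We need a local procedure whose leftovers are bounded in terms of a small vertex set $Z\supseteq U$. A \emph{gadget} is a set of edges that touches at most two vertices outside $Z$, called its \emph{centers}.

\begin{algo}[Sweep of edge-disjoint gadgets held by one machine]\label{alg:sweep}
For each label $a$ with $|a|<k$, in order of increasing length, do the following.
\begin{enumerate}
\item In each gadget and at each of its centers, pair up the incident edges of the gadget that have label $a$. If their number is odd, leave one unpaired, choosing a spoke if possible.
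\item The pairs link the edges with label $a$ into trails. Call such a trail a \emph{segment} if both its ends are in $Z$, and view the segments as the edges of a multigraph on $Z$.
\item Remove cycles from this multigraph until a forest remains. The segments of the forest are \emph{stranded}.
\item Each removed cycle is a closed trail of $H$, and so has even length. Append $0$ and $1$ alternately to the labels along it. Of the two ways to do so, take one that minimizes the bias of the union of the trails treated so far for $a$. We count this union as one move.
\end{enumerate}
A gadget is \emph{spoiled} if one of its segments is stranded at some point of the sweep.
\end{algo}

\begin{lemma}\label{lem:sweep}
A sweep strands at most $K|Z|$ segments, each of at most three edges. Its moves have total bias at most $3K|Z|$.
\end{lemma}
\begin{proof}
The inner vertices of a segment are centers of one gadget, and at most one edge joins these centers. So a segment has at most three edges. Fewer than $K$ labels are processed, and each leaves a forest on $Z$. A removed cycle has at most $|Z|$ segments, so it changes the signed bias by at most $3|Z|$. Since we choose the sign of each change, the bias of the move never exceeds $3|Z|$.
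\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that some moves have been made, none of which involved a spoke. In $\BO(1)$ rounds, the team can close all edges by further moves of total bias $\BO(Nd^{-1/5})$.
\end{lemma}
\begin{proof}
We proceed in four steps.

\emph{Step 1: Thinning out the ordinary edges.} Suppose that at most $\rho N$ ordinary edges are open, where $1\le\rho\le d$, and distribute them by Lemma~\ref{lem:chunks}. Each machine goes through the labels of length less than $k$ in order of increasing length. For each label, and separately for marked and unmarked edges, it halves cycles until a forest remains. These moves have bias zero. Fewer than $2K$ forests remain per chunk, so at most $Cq\sqrt\rho\,N$ ordinary edges stay open, for a constant $C\ge1$. Starting from $\rho=d$, after $i$ repetitions at most $(Cq)^2d^{2^{-i}}N$ ordinary edges are open. For $i=7$ this is at most $q^3N$.

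\emph{Step 2: Absorbing ordinary edges.} Let $Z$ consist of the hubs and all vertices with more than $R/K$ open ordinary edges. Then
\[
|Z|\le |U|+2q^3NK/R=\BO(Nq^4/R).
\]
For each open ordinary edge $e$, form a gadget from $e$ and $K$ spokes of each endpoint of $e$ outside $Z$. By the choice of $Z$, there are enough spokes to make the gadgets edge-disjoint. Place at most $\lceil N/K\rceil$ gadgets on each of $\BO(q^4)$ machines, and let each of them sweep. By Lemma~\ref{lem:sweep}, the number of spoiled gadgets and the total bias are $\BO(Nq^9/R)$.

We claim that $e$ gets closed unless its gadget is spoiled. Let $a_e$ be the label of $e$ before the sweep. Follow the prefixes of $a_e$, and after that the successive labels of $e$. We show by induction that, when such a label $a$ is processed, each center has exactly $K/2^{|a|}$ edges of the gadget with label $a$, except that for $a=a_e$ it has $e$ in addition.

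This holds for the empty label, because no spoke has been moved before. The number $K/2^{|a|}$ is even and positive. Hence all these edges are paired, except for one spoke per center when $a=a_e$. In particular, whenever $e$ has label $a$, it is paired with a spoke at each center and lies on a segment. Two paired spokes also form a segment. No segment of the gadget is stranded, so all of them are moved, and paired edges receive different bits. Thus each center passes $K/2^{|a|+1}$ edges to each of $a0$ and $a1$. This completes the induction and shows that $e$ is moved until it is closed. Therefore only $\BO(Nq^9/R)$ ordinary edges remain open.

\emph{Step 3: Closing the spokes.} Now take $Z=U$. For each $v\notin U$, form a gadget from all open spokes of $v$. Place at most $\lceil N/R\rceil$ gadgets on each of $R$ machines, and sweep. The number of stranded segments and the total bias are $\BO(RK|U|)=\BO(Nq/R)$.

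Suppose that $v\notin U$ has no open ordinary edge and that its gadget is not spoiled. Then the gadget contains all open edges at $v$. By induction over the labels, when $a$ is processed no edge at $v$ is labeled by a proper prefix of $a$. Lemma~\ref{lem:parity} then shows that all edges at $v$ with label $a$ are paired, and so they are moved. Hence all spokes of $v$ get closed.

There are $\BO(Nq^9/R)$ other vertices outside $U$. Apart from stranded segments, each of them leaves at most one open spoke per label. In total, $\BO(Nq^{10}/R)$ edges are still open.

\emph{Step 4: Finishing.} One machine collects all open edges and goes through the labels in order of increasing length. By Lemma~\ref{lem:parity}, the edges with the current label form an even graph, which the machine halves. This closes all edges. Each takes part in at most $k\le q$ moves.

The total bias of the four steps is $\BO(Nq^{11}/R)\subseteq\BO(Nd^{-1/5})$.
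\end{proof}

\begin{theorem}\label{thm:split}
Problem~\ref{prob:split} can be solved deterministically in $\BO(1)$ rounds.
\end{theorem}
\begin{proof}
Choose hubs and spokes, and apply Lemma~\ref{lem:complete} to the empty labels. The label classes are $(d/K)$-regular by Lemma~\ref{lem:parity}. Let $m_a$ be the number of marked edges whose final label starts with $a$. For $|a|<k$ we have $m_a=m_{a0}+m_{a1}$, and $|m_{a0}-m_{a1}|$ is at most the total bias of the moves at $a$. By induction, $m_a$ exceeds $|M|/2^{|a|}$ by at most the total bias of all moves.
\end{proof}

\subsection{Splitting Along a Vertex Partition}\label{sec:steer}

Give each vertex $v$ a random string $\sigma(v)\in\{0,1\}^k$ and each edge $uv$ the label $\sigma(u)\oplus\sigma(v)$. Then every label class falls apart into $K$ blocks, but is only approximately regular. We show that it can be made exactly regular by changing few labels.

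Given signs $\xi_v\in\{-1,1\}$ on the vertices, call a set of edges \emph{balanced} if at every vertex it has equally many edges $uv$ with $\xi_u\xi_v=1$ and with $\xi_u\xi_v=-1$. The next lemma finds a large balanced subgraph when one side of the graph is much smaller than the other. Like Wendel's theorem on randomly signed vectors~\cite{wendel62}, it rests on counting the sign patterns of halfspaces.

\begin{lemma}\label{lem:signs}
Let $F$ be a simple bipartite graph with sides $A$ and $B$, in which the vertices of $A$ have degree at most $s$. Let $\alpha\ge|A|$ and $\beta\ge|B|+1$ be integers. For independent uniform signs, the expected number of edges outside a largest balanced subgraph of $F$ is at most
\[
\alpha\sqrt s+s\sqrt{2\alpha\beta\,\bigl(1+\ln(1+\alpha/\beta)\bigr)} .
\]
\end{lemma}
\begin{proof}
Direct an edge $uv$ from $A$ to $B$ if $\xi_u\xi_v=1$, and from $B$ to $A$ otherwise. Balanced subgraphs are exactly the circulations with values in $\{0,1\}$. By the integrality of flows, it suffices to find a circulation with values in $[0,1]$ and a large sum.

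First reveal the signs on $B$. At each $u\in A$, discard as few edges as possible so that equally many of the remaining ones lead to positive and to negative vertices. Since $F$ is simple, the number discarded is the absolute value of a sum of at most $s$ independent signs. Its expectation is at most $\sqrt s$. Let $w_u\le s$ be the number of remaining edges at $u$, and ignore $u$ if $w_u=0$. Define $z_u\in\R^B$ to have entry $\xi_v/w_u$ for each remaining edge $uv$, and $0$ elsewhere.

Give all remaining edges at $u$ a common value $\lambda_u\in[0,1]$. Flow is then conserved on $A$. It is conserved on $B$ if and only if $\sum_u\lambda_uw_u\xi_uz_u=0$. By linear programming duality, the maximum of $\sum_uw_u\lambda_u$ under these constraints is
\[
\min_{p\in\R^B}\sum_uw_u\max\{0,\,1-\xi_u\langle p,z_u\rangle\}.
\]
It therefore falls short of $\sum_uw_u$ by
\[
L:=\max_p\sum_uw_u\min\{1,\,\xi_u\langle p,z_u\rangle\}.
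\]
Let $\phi(t):=\max\{-1,\min\{1,t\}\}=\frac12\int_{-1}^1\sgn(t-\tau)\,d\tau$, where $\sgn 0:=1$. This function is odd, and $\min\{1,t\}\le\phi(t)$. Hence
\[
L\le\sup_p\sum_u\xi_uw_u\,\phi(\langle p,z_u\rangle)\le\max_{\chi\in\Pi}\sum_u\xi_uw_u\chi_u ,
\]
where $\Pi$ is the set of all vectors $(\sgn(\langle p,z_u\rangle-\tau))_u$ with $p\in\R^B$ and $\tau\in\R$.

Affine halfspaces in $\R^B$ have VC-dimension $|B|+1\le\beta$. The Sauer--Shelah lemma gives
\[
|\Pi|\le\sum_{i\le\beta}\binom{\alpha}{i}\le\binom{\alpha+\beta}{\beta}\le\bigl(e(1+\alpha/\beta)\bigr)^\beta .
\]
Neither $\Pi$ nor the weights depend on the signs on $A$. Over these signs, Massart's lemma bounds the expected maximum by $\|w\|_2\sqrt{2\ln|\Pi|}$ (see~\cite{shalev14} for both lemmas). The claim follows from $\|w\|_2\le s\sqrt\alpha$.
\end{proof}

\begin{theorem}\label{thm:steer}
Let $H$ be bipartite and let $K=2^k\le q$ divide $d$. In $\BO(1)$ deterministic rounds, the team computes a map $\sigma\colon V\to\{0,1\}^k$ and a partition of $H$ into spanning $(d/K)$-regular subgraphs $H_a$, $a\in\{0,1\}^k$, such that
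\begin{enumerate}
\item $\sigma$ takes no value more than $2N/K$ times, and
\item all but at most $Nd^{9/10}$ edges $uv$ belong to $H_{\sigma(u)\oplus\sigma(v)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose hubs and spokes. Assign the vertices of $Y$ independently and uniformly to $R^2$ groups. A \emph{star} consists of the ordinary edges from one vertex of $X$ to one group. It is \emph{large} if it has more than $2R$ edges. For a fixed ordinary edge, the number of other edges in its star has mean and variance at most $d/R^2\le R$. By Chebyshev's inequality, its star is large with probability at most $1/R$. The number of edges in large stars can be evaluated from the adjacency lists. So Lemma~\ref{lem:seed} yields groups for which it is at most $Nd/R+1$.

Cut $X$ into $R$ intervals of at most $\alpha:=\lceil N/R\rceil$ vertices. For each interval $A$ and group $B$, one machine receives the stars between $A$ and $B$ that are not large. This uses $R^3=\BO(d)$ machines, each with at most $2R\alpha=\BO(N)$ edges.

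Consider the following local experiment, with $\sigma$ uniformly random. Each machine goes through the labels $a$ with $|a|<k$ in order of increasing length. It interprets bit number $|a|+1$ of $\sigma$ as a sign on each vertex, and finds a largest balanced subgraph among its edges with label $a$, breaking ties by a fixed rule. To the label of each edge of this subgraph it appends the exclusive or of the bits at its endpoints. This is a move. Every edge $uv$ that gets closed has label $\sigma(u)\oplus\sigma(v)$. The cost of a machine is the number of its edges that remain open.

The set of edges that reach label $a$ depends only on the first $|a|$ bits of $\sigma$. We may thus apply Lemma~\ref{lem:signs} with $s=2R$ and $\beta_B:=|B|+\lceil N/R^2\rceil$. We have $\alpha/\beta_B\le2R$ and $\sum_B\beta_B\le3N$, so $\sum_B\sqrt{\beta_B}\le R\sqrt{3N}$. Summed over all machines, the expected number of edges that stop at label $a$ is at most
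\[
R^3\alpha\sqrt{2R}+R\cdot2R\cdot\BO\bigl(\sqrt{\alpha\log d}\bigr)\cdot R\sqrt{3N}
=\BO\bigl(NR^{5/2}\sqrt{\log d}\bigr).
\]
There are fewer than $q$ labels to process, so the expected total cost is $\BO(Nd^{0.85})$.

Let one machine pay an additional penalty of $Nd$ if Property~1 fails. By Chebyshev's inequality and a union bound, this has probability at most $K^2/N$. The expected total cost thus remains $\BO(Nd^{0.85})$. Lemma~\ref{lem:seed} finds a map $\sigma$ of cost $\BO(Nd^{0.85})<Nd$, so Property~1 holds.

The machines make the moves prescribed by this $\sigma$, and Lemma~\ref{lem:complete} closes the remaining edges. The label classes $H_a$ are regular by Lemma~\ref{lem:parity}. An edge can violate Property~2 only if it is a spoke, lies in a large star, or was counted in the cost. There are at most $NR+Nd/R+1+\BO(Nd^{0.85})\le Nd^{9/10}$ such edges.
\end{proof}

\section{Edge Coloring}\label{sec:coloring}

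\begin{problem}[Edge Coloring]\label{prob:color}
Given a simple bipartite graph of maximum degree $\Delta$, assign one of $\Delta$ colors to each edge so that edges sharing an endpoint get different colors. Each node must learn the colors of its edges.
\end{problem}

In this section the graph is regular and its degree is a power of two. Section~\ref{sec:degree} removes these assumptions.

\subsection{Coloring Graphs with Few Crossing Edges}\label{sec:blocks}

Every graph can be made even by removing a forest. We need this forest to touch few vertices besides those of odd degree.

\begin{lemma}\label{lem:forest}
Let $F$ be a simple graph on $\nu$ vertices, all but $\ell$ of which have degree at least $\delta\ge1$. In polynomial time, one can find a forest $J\subseteq F$ and a vertex set $I$ such that $F\setminus J$ is even, every vertex touched by $J$ lies in $I$ or has odd degree in $F$, and
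\[
|I|\le3\ell+3\nu\,\frac{1+\ln(\delta+1)}{\delta+1}.
\]
\end{lemma}
\begin{proof}
We start with the standard construction of a dominating set~\cite{alon16}. Sample each vertex with probability $\ln(\delta+1)/(\delta+1)$, and add all vertices that are not dominated by the sample. The expected size is at most $\ell+\nu(1+\ln(\delta+1))/(\delta+1)$. The method of conditional expectations finds a dominating set $S$ that is no larger.

Attach each vertex outside $S$ to a neighbor in $S$. This gives a spanning forest with $|S|$ components. Extend it to a maximal spanning forest $T$ of $F$ by adding at most $|S|$ edges. Let $I$ consist of $S$ and the endpoints of the added edges. Then $|I|\le3|S|$, and every vertex outside $I$ is a leaf of $T$.

Each tree of $T$ spans a component of $F$, and so contains an even number of vertices of odd degree in $F$. Let $J$ consist of the edges of $T$ that have an odd number of these vertices on either side. Every vertex has the same degree parity in $J$ as in $F$. In particular, $J$ touches a leaf of $T$ only if that leaf has odd degree in $F$.
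\end{proof}

Given a partition of $V$ into \emph{blocks}, call an edge \emph{crossing} if its endpoints lie in different blocks.

\begin{lemma}\label{lem:blocks}
Let $H$ be a simple bipartite $D$-regular graph on $V$, where $D=2^h\ge2$. Suppose that its team knows a partition of $V$ into $D$ blocks of at most $4N/D$ vertices with at most $N/h$ crossing edges. Then it can decompose $H$ into perfect matchings in $\BO(1)$ deterministic rounds.
\end{lemma}
\begin{proof}
We first define the decomposition, then bound the sizes of its ingredients, and finally show how to compute it.

\emph{Definition.} For each binary string $a$ of length at most $h$, we define disjoint edge sets $F_a$ and $P_a$ whose union is regular of degree $D_a:=D/2^{|a|}$. No edge of $F_a$ will be crossing. For the empty string $\varepsilon$, let $P_\varepsilon$ be the set of crossing edges and $F_\varepsilon$ the set of all other edges. For $|a|<h$, proceed as follows, always using fixed deterministic rules.
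\begin{enumerate}
\item[(i)] In each block, apply Lemma~\ref{lem:forest} to $F_a$ with $\delta=D_a/2$. Let $J_a$ and $I_a$ be the unions of the resulting forests and vertex sets.
\item[(ii)] In each block, halve the even graph $F_a\setminus J_a$. This defines $F_{a0}$ and $F_{a1}$.
\item[(iii)] Halve $P_a\cup J_a$ into $P_{a0}$ and $P_{a1}$.
\end{enumerate}
Step (iii) is possible because $P_a\cup J_a$ is obtained by removing the even graph $F_a\setminus J_a$ from a regular graph of even degree. Both $F_{a0}\cup P_{a0}$ and $F_{a1}\cup P_{a1}$ are $(D_a/2)$-regular, and they partition $F_a\cup P_a$. Hence the sets $F_c\cup P_c$ with $|c|=h$ are $D$ perfect matchings that partition $H$.

\emph{Sizes.} Each $J_a$ is a forest, and $|P_{a0}|=|P_{a1}|=(|P_a|+|J_a|)/2$. By induction, $|P_a|\le N$ for all $a$. A vertex of degree less than $D_a/2$ in $F_a$ has degree more than $D_a/2$ in $P_a$, so there are at most $4N/D_a$ such vertices. Summing the bound of Lemma~\ref{lem:forest} over the blocks gives
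\[
|I_a|=\BO\Bigl(\frac{N\log D_a}{D_a}\Bigr)\qquad\text{for }|a|<h .
\]
Write $V(P)$ for the set of vertices touched by an edge set $P$. A vertex of odd degree in $F_a$ lies in $V(P_a)$. Thus $V(J_a)\subseteq V(P_a)\cup I_a$, and the same set contains $V(P_{a0})$ and $V(P_{a1})$. By induction, $V(J_a)$ is contained in the union of $V(P_\varepsilon)$ and the sets $I_{a'}$ for all prefixes $a'$ of $a$, including $a$ itself. A forest has no more edges than it touches vertices. If $D_a=2^j$, it follows that
\[
|J_a|\le\frac{2N}{h}+\sum_{i\ge j}\BO\Bigl(\frac{Ni}{2^i}\Bigr)=\frac{2N}{h}+\BO\Bigl(\frac{Nj}{2^j}\Bigr).
\]
Summing over $j=1,\ldots,h$, we obtain for every $c\in\{0,1\}^h$ that
\begin{equation}\label{eq:path}
|P_\varepsilon|+\sum_{a\text{ proper prefix of }c}|J_a|=\BO(N).
\end{equation}

\emph{Computation.} A block contains at most $2N$ edges, which we place on one machine. Steps (i) and (ii) never refer to the sets $P_a$. So this machine computes its parts of all sets $J_a$ and $F_c$ without any communication. Each of its edges ends up in exactly one set $J_a$ with $|a|<h$ or $F_c$ with $|c|=h$.

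Now assign one machine to each color $c\in\{0,1\}^h$. Spread each $J_a$ evenly over the $D_a$ machines whose colors start with $a$, and let each of them forward its share to all $D_a$ of them. For this, a machine sends at most $|J_a|+D_a$ edges and receives $|J_a|$ edges. By~\eqref{eq:path}, each machine sends and receives $\BO(N+D)=\BO(N)$ words for all $a$ together. Also broadcast $P_\varepsilon$.

The machine for $c$ now executes Step (iii) for all proper prefixes of $c$ and obtains $P_c$. Two machines whose colors share a prefix $a$ apply the same rule to the same graph $P_a\cup J_a$, so they compute the sets defined above. The color of every edge is now known to some machine.
\end{proof}

\subsection{Coloring All Edges}

Algorithm~\ref{alg:color} combines Lemma~\ref{lem:blocks} with the two splitting theorems. Let $K(d)$ denote the largest power of two that is at most $d^{1/100}$.

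\begin{algo}[Coloring a simple bipartite $\Delta$-regular graph, where $\Delta$ is a large power of two]\label{alg:color}\leavevmode
\begin{enumerate}
\item Apply Theorem~\ref{thm:steer} with $K=g:=K(\Delta)$. For the part $H_a$, define the $g$ blocks
\[
\{u\in X:\sigma(u)=j\}\cup\{v\in Y:\sigma(v)=j\oplus a\},\qquad j\in\{0,1\}^{\log g},
\]
and mark its crossing edges.
\item While the common degree $d$ of the parts exceeds $g$, split each part by Theorem~\ref{thm:split} with $K=K(d)$. The new parts inherit the blocks and marks.
\item Let $D\le g$ be the final degree. In each part, merge the blocks in groups of $g/D$ and apply Lemma~\ref{lem:blocks}. Different parts use disjoint sets of colors.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:power}
If $\Delta$ is a power of two, a simple bipartite $\Delta$-regular graph on $V$ can be decomposed into perfect matchings in $\BO(1)$ deterministic rounds.
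\end{theorem}
\begin{proof}
If $\Delta$ is below a sufficiently large constant, one machine collects and colors the graph. Otherwise we run Algorithm~\ref{alg:color}, with a separate team for each part.

For large $d$ we have $K(d)\ge d^{1/200}$. In particular, $g\ge\Delta^{1/200}$ exceeds $d_0$, so Theorem~\ref{thm:split} applies throughout Step~2. Each iteration multiplies $\log d$ by at most $199/200$. The loop therefore ends after at most $\lceil200\ln200\rceil$ iterations, with $g^{99/100}\le D\le g$.

After Step~1, each block has at most $4N/g$ vertices. An edge $uv$ of $H_a$ with $\sigma(u)\oplus\sigma(v)=a$ is not crossing, so each part has at most $N\Delta^{9/10}$ marked edges. The factors $K(d)$ in Step~2 multiply to $\Delta/(gD)$, and each of the constantly many iterations adds an error of $\BO(ND^{-1/5})$. Thus the number of marked edges in a final part is at most
\[
N\Delta^{9/10}\cdot\frac{gD}{\Delta}+\BO(ND^{-1/5})
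\le N\Delta^{-2/25}+\BO(ND^{-1/5})\le\frac{N}{\log D},
\]
as $D$ is large. The merged blocks have at most $4N/D$ vertices, and every edge that crosses them is marked. So Lemma~\ref{lem:blocks} applies in Step~3.
\end{proof}

\section{Varying the Degree}\label{sec:degree}

To handle arbitrary degrees, we need a regular subgraph whose degree is a large power of two. We obtain it by rounding a flow. In a directed graph with values $x_e$ on the edges, the \emph{divergence} of a vertex is the sum over its outgoing edges minus the sum over its incoming edges.

\begin{lemma}\label{lem:round}
Let $H$ be a simple $d$-regular graph on $V$ with arbitrarily directed edges. Let $\theta\in[1/3,2/3]$ be a multiple of $1/d$, and suppose that all divergences are integers when every edge has value $\theta$. In $\BO(1)$ deterministic rounds, the team finds values in $\{0,1\}$ with the same divergences.
\end{lemma}
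\begin{proof}
Starting from $x_e=\theta$, we maintain multiples of $1/d$ in $[0,1]$ and preserve all divergences. An edge is \emph{fractional} if $0<x_e<1$. A machine can \emph{cancel} a cycle of fractional edges, regardless of their directions, by pushing flow around it until one value reaches $0$ or $1$. It can repeat this until its fractional edges form a forest.

It suffices to reduce the number of fractional edges to $\BO(N)$. One machine can then collect them and cancel cycles. The resulting forest is empty, since a leaf would have non-integral divergence. In particular, we may assume that $d>d_0$. Choose hubs and spokes by Lemma~\ref{lem:hubs}.

Distribute the fractional ordinary edges by Lemma~\ref{lem:chunks} and cancel cycles in each chunk. This reduces their number from $\rho N$ to $\BO(N\sqrt\rho)$. After four repetitions, at most $rN$ remain, where $r:=d^{1/10}$. Let $Z$ consist of the hubs and all vertices with more than $R/3$ fractional ordinary edges, so that $|Z|=\BO(Nr/R)$. To each fractional ordinary edge $e$, assign three spokes of each endpoint outside $Z$, using no spoke twice. Place these edges, each with its spokes, on $\BO(r)$ machines.

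If $x_e$ changes by $t_e$ and stays in $[0,1]$, we compensate by changing each of its spokes by $\pm t_e/3$. With suitable signs, this preserves all divergences outside $Z$. The spokes stay in $[0,1]$, because they had value $\theta$. For one machine, preserving the divergences on $Z$ amounts to $|Z|$ homogeneous linear equations in its variables $t_e$. As in the argument of Beck and Fiala~\cite{beck81}, it takes a vertex of the polytope defined by these equations and the constraints $0\le x_e+t_e\le1$. At most $|Z|$ of its ordinary edges remain fractional.

The new values may have large denominators. However, the contribution of the machine's edges to each divergence is unchanged, and hence is a multiple of $1/d$. By the integrality of flows, the machine can round each value up or down to a multiple of $1/d$ without changing these contributions. Values that are already such multiples stay fixed. In total, $\BO(r|Z|)=\BO(Nr^2/R)\subseteq\BO(N)$ ordinary edges are still fractional.

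Finally, give each of $R$ machines all spokes of at most $\lceil N/R\rceil$ vertices, and cancel cycles. At most $R(\lceil N/R\rceil+|U|)=\BO(N)$ spokes remain fractional.
\end{proof}

We can now prove our main theorem. The idea of padding a graph with matchings that have already been found is taken from sequential algorithms~\cite{kapoor00}.

\begin{theorem}\label{thm:main}
On the congested clique, the edges of every simple bipartite graph of maximum degree $\Delta$ can be colored with $\Delta$ colors deterministically in $\BO(1)$ rounds.
\end{theorem}
\begin{proof}
Nowicki's algorithm~\cite{nowicki21} computes a spanning forest deterministically in $\BO(1)$ rounds. From it, all nodes learn a bipartition $X,Y$. They also learn all degrees.

We first embed the graph in a simple bipartite $\Delta$-regular graph on $N=4n$ vertices. Pad $X$ and $Y$ with isolated vertices to size $n$ each, and add sets $X'$ and $Y'$ of $n$ new vertices each. Go through $Y$ and raise each degree to $\Delta$ by edges to consecutive vertices of $X'$, continuing cyclically from where the previous vertex stopped. No vertex of $X'$ receives more than $\Delta$ edges. Then go through $X\cup X'$ and do the same with edges to $Y'$. This second pass adds exactly $n\Delta$ edges, so each vertex of $Y'$ receives $\Delta$ of them. No parallel edges arise, because $\Delta\le n$. The new edges are determined by the degrees, and the sides are $X\cup X'$ and $Y\cup Y'$.

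If $\Delta\le2$, one machine colors the graph. Otherwise, let $b$ be the power of two with $\Delta/3<b\le2\Delta/3$. Direct all edges from one side to the other and apply Lemma~\ref{lem:round} with $\theta=b/\Delta$. The edges of value $1$ form a $b$-regular subgraph. By Theorem~\ref{thm:power}, we decompose it into $b$ perfect matchings.

The other edges form a regular graph of degree $\Delta-b<2b$. Let $b'$ be the smallest element of $\{b,2b\}$ that is at least $\Delta-b$. Add $b'-(\Delta-b)\le b$ of the perfect matchings to this graph, and decompose the resulting $b'$-regular graph by Theorem~\ref{thm:power}. Together with the matchings that were not added, we obtain $\Delta$ perfect matchings that partition the edges. Finally, the color of each original edge is sent to its endpoints.
\end{proof}

\begin{corollary}\label{cor:factors}
The following can be computed deterministically in $\BO(1)$ rounds of the congested clique:
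\begin{enumerate}
\item a decomposition of a simple regular bipartite graph into perfect matchings;
\item an Eulerian orientation of a simple regular graph of even degree, and a decomposition of this graph into $2$-factors.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{thm:main} for regular graphs. For the second, direct the edges arbitrarily and apply Lemma~\ref{lem:round} with $\theta=1/2$. The divergences are integers because the degree $d$ is even. Reversing the edges of value $1$ gives every vertex in-degree and out-degree $d/2$.

Now split each vertex into one copy for its outgoing edges and one for its incoming edges, with each node simulating both copies. The result is a simple bipartite $(d/2)$-regular graph. Each of its perfect matchings corresponds to a $2$-factor of the original graph, so the first statement completes the proof.
\end{proof}

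Lemmas~\ref{lem:hubs}, \ref{lem:signs}, and~\ref{lem:forest} all use that a vertex of large degree has many distinct neighbors. We do not know whether Theorem~\ref{thm:main} extends to all bipartite multigraphs, or whether general simple graphs can be colored with $\Delta+1$ colors in a constant number of rounds.

\section{Local Computations and Memory Requirements}\label{sec:local}

Lemma~\ref{lem:seed} is used for three experiments: choosing hubs, grouping $Y$, and choosing $\sigma$. The \emph{table} consists of one good list for each experiment and each possible value of $N$ and $d$. It has polynomial size and depends only on $n$. Whether a list is good can be checked by enumerating all possible data of a machine. Hence all nodes can find the lexicographically first good table without communication, and the algorithm is uniform and deterministic in the model of Section~\ref{sec:model}.

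This search takes exponential time. However, the proof of Lemma~\ref{lem:seed} shows that a randomly drawn table is good, for all inputs at once, except with probability $2^{-\Omega(n^2)}$. We do not know an explicit construction. The obstacle is Lemma~\ref{lem:signs}, whose proof uses fully independent signs.

Given the table, every local computation takes polynomial time. The machines only find cycles, spanning forests, dominating sets as in Lemma~\ref{lem:forest}, integral flows and optimal circulations, and vertices of polytopes given by linear constraints. Lemma~\ref{lem:seed} repeats such computations for polynomially many entries of the table.

Apart from the table and the working space of these computations, each machine keeps $\BO(n)$ words. Once the bipartition is known, the coloring algorithm uses only $\BO(\Delta)$ machines and communicates $\BO(n\Delta)$ words among them. For regular graphs, this is linear in the number of edges.

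\begin{thebibliography}{99}

\bibitem{alon16}
N.~Alon and J.~H. Spencer.
\newblock {\em The Probabilistic Method}.
\newblock Wiley, 4th edition, 2016.

\bibitem{beck81}
J.~Beck and T.~Fiala.
\newblock ``Integer-Making'' Theorems.
\newblock {\em Discrete Applied Mathematics}, 3(1):1--8, 1981.

\bibitem{behnezhad19}
S.~Behnezhad, M.~Derakhshan, M.~Hajiaghayi, M.~Knittel, and H.~Saleh.
\newblock Streaming and Massively Parallel Algorithms for Edge Coloring.
\newblock In {\em Proc.\ 27th European Symposium on Algorithms (ESA)}, pages 15:1--15:14, 2019.

\bibitem{bhh19}
S.~Behnezhad, M.~Hajiaghayi, and D.~G. Harris.
\newblock Exponentially Faster Massively Parallel Maximal Matching.
\newblock In {\em Proc.\ 60th Symposium on Foundations of Computer Science (FOCS)}, 2019.

\bibitem{censor17}
K.~Censor-Hillel, M.~Parter, and G.~Schwartzman.
\newblock Derandomizing Local Distributed Algorithms under Bandwidth Restrictions.
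\newblock In {\em Proc.\ 31st Symposium on Distributed Computing (DISC)}, 2017.

\bibitem{cole01}
R.~Cole, K.~Ost, and S.~Schirra.
\newblock Edge-Coloring Bipartite Multigraphs in $\BO(E\log D)$ Time.
\newblock {\em Combinatorica}, 21:5--12, 2001.

\bibitem{czumaj20}
A.~Czumaj, P.~Davies, and M.~Parter.
\newblock Simple, Deterministic, Constant-Round Coloring in the Congested Clique.
\newblock In {\em Proc.\ 39th Symposium on Principles of Distributed Computing (PODC)}, 2020.

\bibitem{czumaj21}
A.~Czumaj, P.~Davies, and M.~Parter.
\newblock Component Stability in Low-Space Massively Parallel Computation.
\newblock In {\em Proc.\ 40th Symposium on Principles of Distributed Computing (PODC)}, 2021.

\bibitem{dolev12}
D.~Dolev, C.~Lenzen, and S.~Peled.
\newblock ``Tri, Tri Again'': Finding Triangles and Small Subgraphs in a Distributed Setting.
\newblock In {\em Proc.\ 26th Symposium on Distributed Computing (DISC)}, pages 195--209, 2012.

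\bibitem{forster23}
S.~Forster and T.~de~Vos.
\newblock The Laplacian Paradigm in Deterministic Congested Clique.
\newblock arXiv:2304.02315, 2023.

\bibitem{gabow76}
H.~N. Gabow.
\newblock Using Euler Partitions to Edge Color Bipartite Multigraphs.
\newblock {\em International Journal of Computer and Information Sciences}, 5(4):345--355, 1976.

\bibitem{goodrich99}
M.~T. Goodrich.
\newblock Communication-Efficient Parallel Sorting.
\newblock {\em SIAM Journal on Computing}, 29(2):416--432, 1999.

\bibitem{harvey18}
N.~J.~A. Harvey, C.~Liaw, and P.~Liu.
\newblock Greedy and Local Ratio Algorithms in the MapReduce Model.
\newblock In {\em Proc.\ 30th Symposium on Parallelism in Algorithms and Architectures (SPAA)}, 2018.

\bibitem{kapoor00}
A.~Kapoor and R.~Rizzi.
\newblock Edge-Coloring Bipartite Graphs.
\newblock {\em Journal of Algorithms}, 34(2):390--396, 2000.

\bibitem{karloff87}
H.~J. Karloff and D.~B. Shmoys.
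\newblock Efficient Parallel Algorithms for Edge Coloring Problems.
\newblock {\em Journal of Algorithms}, 8(1):39--52, 1987.

\bibitem{korhonen16}
J.~H. Korhonen.
\newblock Deterministic MST Sparsification in the Congested Clique.
\newblock arXiv:1605.02022, 2016.

\bibitem{lenzen13}
C.~Lenzen.
\newblock Optimal Deterministic Routing and Sorting on the Congested Clique.
\newblock In {\em Proc.\ 32nd Symposium on Principles of Distributed Computing (PODC)}, 2013. arXiv:1207.1852.

\bibitem{lev81}
G.~F. Lev, N.~Pippenger, and L.~G. Valiant.
\newblock A Fast Parallel Algorithm for Routing in Permutation Networks.
\newblock {\em IEEE Transactions on Computers}, C-30(2):93--100, 1981.

\bibitem{newman91}
I.~Newman.
\newblock Private vs.\ Common Random Bits in Communication Complexity.
\newblock {\em Information Processing Letters}, 39(2):67--71, 1991.

\bibitem{nowicki21}
K.~Nowicki.
\newblock A Deterministic Algorithm for the MST Problem in Constant Rounds of Congested Clique.
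\newblock In {\em Proc.\ 53rd Symposium on Theory of Computing (STOC)}, 2021.

\bibitem{vizingspan}
Parallel $(\Delta+1)$-Edge Coloring with Near-Linear Work and Polylogarithmic Span.
\newblock Preprint, arXiv:2612.49689.

\bibitem{rodl06}
V.~R\"odl, A.~Ruci\'nski, and E.~Szemer\'edi.
\newblock A Dirac-Type Theorem for 3-Uniform Hypergraphs.
\newblock {\em Combinatorics, Probability and Computing}, 15:229--251, 2006.

\bibitem{shalev14}
S.~Shalev-Shwartz and S.~Ben-David.
\newblock {\em Understanding Machine Learning: From Theory to Algorithms}.
\newblock Cambridge University Press, 2014.

\bibitem{vizingrnc}
Vizing's Theorem Is in RNC.
\newblock Preprint, arXiv:2612.22370.

\bibitem{wendel62}
J.~G. Wendel.
\newblock A Problem in Geometric Probability.
\newblock {\em Mathematica Scandinavica}, 11:109--111, 1962.

\end{thebibliography}

\end{document}
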